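# The Battle of Infinity with One More Server: A Kosterlitz–Thouless Transition on the Balance Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinite server queue with Poisson batch arrivals collapses at every arrival rate when the longest stay in a batch has infinite mean. We add one server that can discharge customers early and treats each batch in decreasing order of stay. Some discipline stabilizes this system if and only if a Hirsch-type index of the batch has finite mean, and first-come-first-served then succeeds at every arrival rate. Preemptive last-come-first-served behaves very differently. Let batch sizes and stays follow independent discrete fractional power laws of orders $p<1$ and $q$, with independent treatment times of finite mean. On the balance line $pq=1$ we prove a Kosterlitz–Thouless transition at a finite rate $\lambda_c$. The probability of an endless busy period jumps at $\lambda_c$ according to a universal relation, and the probability of an empty system vanishes like $\exp[-(A+o(1))/\sqrt{\lambda_c-\lambda}]$. The same holds for dependent batches under a quantitative $1/t$ tail condition. For $1-p<pq<1$ we prove that the transition is sharp and find the critical decay exponent.

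**Popular Summary.** Unlimited beds do not protect a hospital from clusters whose sizes and recovery times have sufficiently heavy tails. In an idealized model, one treatment team can reverse this outcome, but the order of treatment matters. If any order works, attending to the oldest cluster works. A team that always turns to the newest cluster can face a tipping point. When the two tails are exactly balanced, this point obeys the laws that govern the onset of superfluidity in thin films.

## I. Introduction

Infection clusters send patients to a hospital in groups, and a few members of a large group may stay for a very long time. Toyoizumi [1] modelled this by an infinite server queue with batch arrivals. For Poisson arrivals he proved that the queue is stable exactly when the longest stay in a batch has finite mean. For power laws of orders $p<1$ and $q$, this is the condition $pq>1$. His example $(p,q)=(1/2,2)$ lies on the balance line $pq=1$ and collapses however rarely the clusters occur.

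The question behind that work is which interventions prevent collapse. Extra beds cannot help, and neither can a lower arrival rate alone. We therefore add a finite capacity for early discharge, in the form of one server. We determine exactly which demands this server can defeat.

Our main result concerns the rule that serves the newest batch first. On the balance line, the queue then has a phase transition of Kosterlitz–Thouless type [2], with a universal jump, a logarithmic correction at the critical point, and an essential singularity. The proof uses an exact differential equation for the Laplace transform of the probability of an empty system. It needs neither a small parameter nor a solvable distribution.

## II. Demand surges and their work profile

A batch contains $X$ customers, where $1\le X<\infty$. Customer $i$ has a stay $S_i$ and a treatment time $\sigma_i$, both positive and finite. Different batches are i.i.d., and the joint law within a batch is arbitrary. Put $S_{(X)}=\max_i S_i$ and
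$$
W(t)=\sum_{i=1}^X\sigma_i1_{\{S_i>t\}},\qquad G(t,x)=P(W(t)>x),\qquad H=\inf\{t\ge0:W(t)\le t\}. \tag{1}
$$
Then $0<H\le S_{(X)}$ and $P(H>t)=G(t,t)$. For integer stays and $\sigma_i=1$, $H$ is the Hirsch index [3] of the list of stays.

We call the batch law **balanced** if there are finite measures $\nu\ne0$ and $m$ on $(0,\infty)$ and a number $\epsilon\in(0,1)$ such that $\int\log(1+x)\,\nu(dx)<\infty$ and
$$
|\,tP(W(t)\in\mathcal A)-\nu(\mathcal A)|\le(1+t)^{-\epsilon}m(\mathcal A) \tag{2}
$$
for all $t\ge0$ and all Borel sets $\mathcal A\subset(0,\infty)$. For example, single arrivals are balanced if $P(S>t)=c/t+O(t^{-1-\epsilon})$ with $c>0$, $\sigma$ is independent of $S$, and $E[\log(1+\sigma)]<\infty$.

The discrete fractional power law of order $p$ used in [1] is given by
$$
P(X>k)=\prod_{i=1}^k\frac{i}{p+i}. \tag{3}
$$
In the **heavy-tailed arrival $(p,q)$**, $X$ has order $p\in(0,1)$, each $S_i$ has order $q>0$, and the $\sigma_i$ have a common law with finite mean. All these variables are independent. Appendix D shows that this arrival is balanced when $pq=1$. It also shows that, for every $q$,
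$$
G(t,x)\asymp(1+t)^{-\alpha}(1+x)^{-p}\qquad(t,x\ge0) \tag{4}
$$
with $\alpha=pq$. Here $\asymp$ means that the ratio lies between two positive constants.

## III. The reinforced queue and its stability

Batches arrive as a Poisson process of rate $\lambda>0$. One server provides treatment at unit speed. A customer leaves when the stay expires or the treatment is completed, whichever comes first. Equivalently, this is an $M^X/G/1$ queue whose customers are impatient until the end of service.

Under **FCFS** the server works on the oldest batch present. Under **LCFS** it works on the youngest, and interrupted treatment is resumed without loss. In both cases it treats a batch in decreasing order of $S_i$.

Let $L(t)$ be the number of customers at time $t$, starting from an empty system. The queue is *stable* if the laws of $L(t)$ are tight. Some discipline is stable if and only if $E[H]<\infty$, and FCFS is then stable for every $\lambda$ (Theorem 1 in Appendix A). Thus one server replaces the maximum in the criterion of [1] by the Hirsch index.

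Under LCFS, older batches do not affect younger ones. As in [1], we can therefore add ever older batches and obtain monotone limits $L$ and $K$, the numbers of customers and batches present at time $0$. Let $\lambda_c$ be the supremum of the stable rates, and let $\theta(\lambda)$ be the probability that a busy period never ends.

For a balanced batch law, define
$$
f(y)=y\int(1-e^{-x/y})\,\nu(dx),\qquad y>0. \tag{5}
$$
Our main result, Theorem 2 in Appendix B, states that $0<\lambda_c<\infty$ for every balanced law and that the following hold.

**Universal jump.** We have $\theta(\lambda)=0$ for $\lambda<\lambda_c$, whereas $\theta(\lambda_c)>0$ and
$$
\lambda_cf'(v)=1,\qquad v=\frac1{\lambda_c\theta(\lambda_c)}. \tag{6}
$$
This relation between $\lambda_c$ and $\theta(\lambda_c)$ involves the batch law only through $\nu$.

**Critical decay.** At $\lambda=\lambda_c$,
$$
P(L(t)=0)\sim\frac1{b\,t\log^2t},\qquad b=-\tfrac12\lambda_cf''(v). \tag{7}
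$$

**Essential singularity.** There is $A\in(0,\infty)$ such that, as $\lambda\uparrow\lambda_c$,
$$
\log\frac1{P(L=0)}\sim\frac A{\sqrt{\lambda_c-\lambda}},\qquad
E[K]\sim\frac{\lambda_cf(v)}{v}\,\frac A{\sqrt{\lambda_c-\lambda}}. \tag{8}
$$

**Square-root cusp.** For $\lambda>\lambda_c$, $P(L(t)=0)$ is regularly varying with an index $-\kappa(\lambda)<-1$. With the same constant $A$,
$$
\kappa(\lambda)-1\sim\frac{2\pi}A\sqrt{\lambda-\lambda_c}\qquad(\lambda\downarrow\lambda_c). \tag{9}
$$

For comparison, in the ordinary $M/M/1$ queue $P(L=0)$ vanishes linearly, $E[L]$ grows like $(\lambda_c-\lambda)^{-1}$, and $\theta$ is continuous.

## IV. Battles with one more server

For the heavy-tailed arrival $(p,q)$, Theorems 1–3 and Lemma 3 give the whole phase diagram. Entries that do not mention $\lambda_c$ hold for every $\lambda$.

| Region | No extra server [1] | FCFS | LCFS |
|---|---|---|---|
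| $pq>1$ | stable | stable | stable |
| $pq=1$ | unstable | stable | $0<\lambda_c<\infty$, with (6)–(9) |
| $1-p<pq<1$ | unstable | stable | $0<\lambda_c<\infty$, with $\theta(\lambda_c)=0$ |
| $pq\le1-p$ | unstable | unstable | unstable |

**Battle 1** (the arrival $(1/2,2)$; the rematch). The demand wins this battle in [1]. With one more server, FCFS wins at every rate, and LCFS wins exactly when $\lambda<\lambda_c$. For exponential treatment times of mean one, Appendix D gives $f(y)=\pi y/\sqrt{2(1+y)}$. The jump relation (6) becomes
$$
\pi\lambda_c(2+v)=\{2(1+v)\}^{3/2}.
$$

**Battle 2** (a solvable family). Let $E[z^X]=1-(1-z)^p$ with $0<p\le1$, let $P(S_i>t)=(1+t)^{-1/p}$, and let the $\sigma_i$ be exponential with mean one, all independent. For LCFS, Appendix D gives
$$
\lambda_c=\frac{(1+p)^{1+p}}{p^p},\qquad \theta(\lambda_c)=\Big(\frac p{1+p}\Big)^{1+p},\qquad A=\pi\sqrt{\frac{2\lambda_c}{p(1+p)}}. \tag{10}
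$$
The case $p=1$ is an $M/M/1$ queue with patience tail $1/(1+t)$. It is stable exactly when $\lambda<4$, and at $\lambda=4$ a busy period is endless with probability $1/4$. As $\lambda\uparrow4$,
$$
P(L=0)=\exp\Big[-\frac{2\pi+o(1)}{\sqrt{4-\lambda}}\Big],\qquad E[L]\sim\frac{4\pi}{\sqrt{4-\lambda}}.
$$

**Battle 3** (the arrival $(1/2,3/2)$; a draw at one rate). FCFS always wins. LCFS wins below $\lambda_c$, and above $\lambda_c$ it eventually stays busy forever. At $\lambda_c$ the queue is unstable, but every busy period ends and $P(L(t)=0)\asymp(1+t)^{-1/2}$.

**Battle 4** (the arrival $(1/2,1)$; the demand wins). Here $E[H]=\infty$, so no discipline is stable at any rate.

## Appendix A: Stability criteria

Without the extra server, the criterion of [1] extends the logarithmic moment conditions of [4, 5]. Popov [6] classified the recurrent and transient states of the unstable $M/G/\infty$ queue. For single arrivals, the stability of FCFS queues with impatience is classical [7]; see [8] for stationary input and [9] for many-server systems with heavy-tailed batches. LCFS queues with deadlines are studied in [10, 11]. Asmussen and Glynn [12] found distribution-dependent stability regions for LCFS when interrupted service must be repeated. Here service is never repeated, and the threshold arises because the longest stay has infinite mean.

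Throughout, $c$ and $C$ denote positive constants that may change from line to line. They can be chosen uniformly for $\lambda$ in a compact subset of $(0,\infty)$.

The *service offered* to a batch is the time since its arrival during which no batch of higher priority was present. Since the longest stays are treated first,

> a batch of age $t$ is present if and only if the service offered to it is less than $W(t)$.

Indeed, the customers with $S_i>t$ come first in the order of treatment, none of their stays has expired, and together they need $W(t)$ units of service.

For LCFS started empty, put
$$
Z=\{t\ge0:L(t)=0\},\qquad I(t)=|Z\cap[0,t]|,\qquad u(t)=P(t\in Z).
$$
We write $s=e^{-\tau}$ and define
$$
V(\tau)=\int_0^\infty e^{-st}u(t)\,dt .
$$
Primes on functions of $\tau$ denote $\tau$-derivatives. A subscript indicates the arrival rate when needed.

**Lemma 1.** *The following hold under LCFS.*

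*(a) We have*
$$
1-u(t)=\lambda E\!\int_0^tG(r,I(r))\,dI(r),\qquad E[K]=\lambda\int_0^\infty E[G(t,I(t))]\,dt. \tag{A1}
$$

*(b) At an independent exponential time of rate $s$, $I$ is exponential with mean $V(\tau)$. For measurable $g\ge0$,*
$$
E\!\int_0^\infty e^{-st}g(I(t))\,dI(t)=\int_0^\infty g(x)e^{-x/V}dx. \tag{A2}
$$

*(c) We have $0<V'\le V$ and*
$$
V-V'=\lambda E\!\int_0^\infty e^{-st}\,tG(t,I(t))\,dI(t). \tag{A3}
$$

*(d) As $\tau\to\infty$, $V\uparrow1/(\lambda\theta)$ and $e^{-\tau}V\downarrow P_0:=P(L=0)$. If $P_0>0$, the queue is stable. If $P_0=0$, then $L=\infty$ almost surely.*

*(e) Adding batches shrinks $Z$. The functions $u_\lambda(t)$ and $V_\lambda(\tau)$ are differentiable in $\lambda$, and*
$$
-\partial_\lambda u(t)\ge\int_0^tE[G(r,I^*_{t,r});\,t\in Z]\,dr\ge u(t)E[H\wedge t]. \tag{A4}
$$
*Here $I^*_{t,r}$ is the idle time during $[t-r,t]$ of the system fed only by the batches arriving after $t-r$.*

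*Proof.* (a) The service offered to a batch is the idle time of the system formed by the later batches. A batch of age $r$ is thus present with probability $E[G(r,I(r))]$. It is the youngest batch present with probability $E[G(r,I(r));r\in Z]$. A nonempty system has exactly one youngest batch, so the Mecke formula [13] gives both identities.

(b) Idle periods are exponential with rate $\lambda$. They alternate with independent busy periods, distributed as some $Y\in(0,\infty]$. The inverse $I^{-1}(x)$ is therefore $x$ plus a Poisson$(\lambda x)$ number of copies of $Y$, and
$$
E[e^{-sI^{-1}(x)}]=\exp\{-x(s+\lambda E[1-e^{-sY}])\}.
$$
The left side is also the probability that $I$ exceeds $x$ at the exponential time. Integration over $x$ gives $1/V=s+\lambda E[1-e^{-sY}]$. The substitution $x=I(t)$ now gives (A2).

(c) We have $V'=\int st\,e^{-st}u\,dt>0$. Integration by parts gives $V-V'=-\int te^{-st}\,du(t)$, and we apply (A1).

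(d) The limits follow from the formula for $1/V$ and from $u(t)\downarrow P_0$. In particular, $P_0=1/(1+\lambda E[Y])$. If $P_0>0$, then $L(t)$ is regenerative with nonlattice cycles of finite mean, and hence tight.

Suppose that $P(L<\infty)>0$. For some $T$, with positive probability, all customers present at time $0$ have remaining stays at most $T$ and no batch arrives in $[0,T]$. The system is then empty at $T$, so $P_0>0$ by stationarity.

(e) Work on a bounded time interval, from the youngest batch to the oldest. If all younger batches stay at least as long as before, a given batch is offered no more service and also stays at least as long. This proves the first claim.

Let $\Phi$ be a bounded functional of the arrivals in $[0,t]$. Differentiating the Poisson series shows that $\partial_\lambda E[\Phi]$ is the integral, over $y\in[0,t]$, of the mean change in $\Phi$ caused by an independent batch added at $y$. In particular,
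$$
|\partial_\lambda E[\Phi]|\le2t\sup|\Phi|, \tag{A5}
$$
which allows differentiation of $V_\lambda$ under the integral. For $\Phi=1_{\{t\in Z\}}$ the change is never positive. It equals $-1$ if $t\in Z$ and the added batch is still present at $t$. Since $I^*_{t,r}\le r$, this proves (A4). ∎

**Theorem 1.** *Consider an arbitrary batch law.*

*(a) If $E[H]=\infty$, then $L(t)\to\infty$ in probability for every $\lambda$ and every way of allocating the server.*

*(b) If $E[H]<\infty$, then FCFS is stable for every $\lambda$.*

*(c) If $E[H]<\infty$, then LCFS has $\lambda_c\ge1/E[H]$ and is stable for all $\lambda<\lambda_c$. Moreover, $\lambda_c=\infty$ if $E[S_{(X)}]<\infty$, while $\lambda_c<\infty$ if $\liminf_{t\to\infty}tG(t,x_0)>0$ for some $x_0>0$.*

*Proof.* (a) A batch of age $r<H$ has $W(r)>r$, so it is present under any allocation. The number of such batches at time $t$ is Poisson with mean $\lambda E[H\wedge t]$, which tends to infinity.

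(b) Suppose a batch arrives when the earlier batches need a further time $w$ to leave. It increases this time by
$$
J(w)=\inf\{x\ge0:W(w+x)\le x\}.
$$
Thus $w_{n+1}=(w_n+J_n(w_n)-\xi_n)^+$, where the $\xi_n$ are exponential with rate $\lambda$. We have $J(w)\le H$, and $J(w)=0$ for $w\ge S_{(X)}$. Hence $E[J(w)]\to0$ as $w\to\infty$.

The drift at $w$ is at most $E[J(w)]-E[\xi\wedge w]$. This is below $-1/(2\lambda)$ for all $w$ beyond some $w_0$. For $w\le w_0$ the drift is at most $E[H]$, and the next state is $0$ with probability at least $E[e^{-\lambda(w_0+H)}]>0$. For large $C$, the function $w+C1_{\{w>0\}}$ therefore has uniformly negative drift away from $0$, and it has finite drift at $0$. Foster's criterion and Wald's identity show that the busy cycle has finite mean. Stability follows by regeneration.

(c) By Lemma 1(e), $P_0$ is nonincreasing in $\lambda$. Since $I(r)\le r$, (A1) gives
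$$
1-P_0\le\lambda\int_0^\infty G(x,x)\,dx=\lambda E[H].
$$
If $E[S_{(X)}]<\infty$, the queue is dominated by the stable infinite server queue of [1].

Under the last hypothesis, monotonicity gives $G(t,x)\ge c/(1+t)$ for all $t\ge0$ and $x\le x_0$, with $c$ independent of $\lambda$. By (A1)–(A3),
$$
1+V\ge-\int_0^\infty(1+t)e^{-st}du(t)\ge\lambda cV(1-e^{-x_0/V}).
$$
If $\lambda c(1-e^{-x_0})>2$, then $V$ never equals $1$. Since $V(-\infty)=0$, it stays below $1$, and $P_0=0$. ∎

## Appendix B: The transition on the balance line

The picture proved here was predicted for planar systems by Kosterlitz and Thouless [2], and for inverse-square chains by Thouless and by Anderson and Yuval [14]. Aizenman and Newman [15] proved a jump for inverse-square percolation, and Step 1 below uses their idea that a finite-scale criterion defines an open set of parameters. Hu, Mallein and Pain [16] proved an essential singularity for a solvable Derrida–Retaux model. Recent preprints treat the universal jump of the inverse-square Ising chain [17] and the essential singularity of the planar XY model [18]. None of these results is used below. The passage-time integral in Step 5 is the familiar one from [2]. Our task is to show that it governs the queue.

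Assume that the batch law is balanced. Write $|m|$ for the total mass of $m$, and put
$$
\psi(x)=\nu((x,\infty)),\qquad\rho(t,x)=\psi(x)-tG(t,x),\qquad\bar\rho(t)=E[\rho(t,I(t));\,t\in Z].
$$
The function (5) satisfies $f(y)=\int_0^\infty\psi(x)e^{-x/y}dx$ and
$$
f'(y)=\int\Big[1-\Big(1+\frac xy\Big)e^{-x/y}\Big]\nu(dx)>0,\qquad f''(y)=-\frac1{y^3}\int x^2e^{-x/y}\nu(dx)<0.
$$
By (A2) and (A3), we have the exact equation
$$
V'=V-\lambda f(V)+R,\qquad R(\tau)=\lambda\int_0^\infty e^{-st}\bar\rho(t)\,dt. \tag{B1}
$$
By (A5), $R_\lambda(\tau)$ is differentiable in $\lambda$ for each $\tau$. The next lemma controls $R$ and its dependence on $\lambda$ at all scales.

**Lemma 2.** *We have $|R|\le CV^{1-\epsilon}$ and $|R'|\le Ce^{-\epsilon\tau}V$. For two rates $\lambda,\mu$ and $D=V_\lambda-V_\mu$,*
$$
|R_\lambda'-R_\mu'|\le Ce^{-\epsilon\tau}\big(|D|+|D'|+|\lambda-\mu|V_\mu\big). \tag{B2}
$$

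*Proof.* By (2), $|\bar\rho(t)|\le|m|(1+t)^{-\epsilon}u(t)$. The function $e^{-st}u(t)$ is at most $1$ and has integral $V$. Hence $|R|\le C\int_0^Vt^{-\epsilon}dt$, which is the first bound. Next, $R'=\lambda\int st\,e^{-st}\bar\rho\,dt$ and
$$
st(1+t)^{-\epsilon}\le s^\epsilon(1+st). \tag{B3}
$$
Thus $|R'|\le Cs^\epsilon(V+V')\le 2Cs^\epsilon V$.

For (B2), couple the two systems so that their idle sets satisfy $Z_1\subset Z_2$. Fix $T$ and let $\Delta=I_2(T)-I_1(T)$. For $t\le T$ we have $0\le I_2(t)-I_1(t)\le\Delta$, so (2) gives
$$
(1+t)^\epsilon\big|\rho(t,I_2(t))1_{Z_2}-\rho(t,I_1(t))1_{Z_1}\big|
\le|m|1_{Z_2\setminus Z_1}+m\big((I_1(t),I_1(t)+\Delta]\big)1_{Z_1}.
$$
Over $[0,T]$, the first term integrates to $|m|\Delta$. The second integrates to at most $\int_0^\infty m((x,x+\Delta])\,dx\le|m|\Delta$. Taking expectations,
$$
\int_0^T(1+t)^\epsilon|\bar\rho_\lambda-\bar\rho_\mu|\,dt\le2|m|\int_0^T|u_\lambda-u_\mu|\,dt .
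$$
The decreasing function $(1+st)e^{-st}$ is a mixture of the indicators $1_{[0,T]}$, so the inequality also holds with this weight on $(0,\infty)$. Since $u_\lambda-u_\mu$ has constant sign, its right side is then $2|m|(|D|+|D'|)$. Now apply (B3). The prefactor $\lambda$ in $R$ contributes the last term of (B2). ∎

**Theorem 2.** *Under LCFS with a balanced batch law, $0<\lambda_c<\infty$, and the queue is stable if and only if $\lambda<\lambda_c$. For every $\lambda\ge\lambda_c$ we have $\theta(\lambda)>0$, and $P(L(t)=0)$ is regularly varying with index $-\kappa(\lambda)$, where*
$$
\kappa(\lambda)=\lambda f'\Big(\frac1{\lambda\theta(\lambda)}\Big).
$$
*The function $\kappa$ is strictly increasing, and $\kappa(\lambda_c)=1$, which is (6). The critical decay (7) holds. There is a constant $A\in(0,\infty)$ for which (8) and (9) hold.*

*Proof.* By (2), $G(t,t)\le\psi(t)/t+|m|t^{-1-\epsilon}$, so the logarithmic moment of $\nu$ gives $E[H]<\infty$. Also, $tG(t,x_0)\to\psi(x_0)>0$ for small $x_0$. Theorem 1 gives $0<\lambda_c<\infty$. We write $V_c$ and $R_c$ for the functions at $\lambda_c$.

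*Step 1: the jump.* For $\lambda\in[\lambda_c/2,2\lambda_c]$, (B1) and Lemma 2 give
$$
V'/V\ge1-g(V),\qquad g(y)=2\lambda_cf(y)/y+Cy^{-\epsilon}.
$$
The function $g$ decreases to $0$. Since $f(y)/y\le\int\min(1,x/y)\,\nu(dx)$, the logarithmic moment gives $\int_1^\infty g(y)\,dy/y<\infty$.

Choose $V_*$ with $g(V_*)\le1/2$. Suppose that $V$ reaches $V_*$ at time $\tau_*$. From then on $V'/V\ge1/2$, so
$$
\int_{\tau_*}^\infty g(V)\,d\tau\le2\int_{V_*}^\infty g(y)\frac{dy}y\le C. \tag{B4}
$$
Thus $\log(e^{-\tau}V)$ decreases by at most $C$ after $\tau_*$. It follows that $P_0>0$ and
$$
\log(1/P_0)=\tau_*+O(1). \tag{B5}
$$

If $V_c(\tau)>V_*$ for some $\tau$, continuity in $\lambda$ would make some rate above $\lambda_c$ stable. Hence $v:=V_c(\infty)\le V_*$. By monotonicity, for every $\lambda\ge\lambda_c$,
$$
v_\lambda:=V_\lambda(\infty)=\frac1{\lambda\theta(\lambda)}\le v.
$$
So $\theta(\lambda)>0$ and $P_0=0$ at these rates. We enlarge $V_*$ so that $V_*>v+1$.

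*Step 2: the size of the jump.* Fix $\lambda\ge\lambda_c$. By (A1) and (2), for almost every $t$,
$$
-\frac{t}{u(t)}\frac{du}{dt}=\lambda E[\psi(I(t))\mid t\in Z]+O((1+t)^{-\epsilon}). \tag{B6}
$$
The right side is bounded. Therefore $u(t-y)/u(t)\to1$ for each fixed $y$, and $u(t/n)\le C_nu(t)$.

In the convolution $u^{*n}(t)$, single out the largest of the $n$ arguments. It is at least $t/n$, and $\int u=v_\lambda<\infty$. Dominated convergence gives $u^{*n}(t)\sim nv_\lambda^{n-1}u(t)$. The system starts afresh at any fixed time at which it is empty, so
$$
E[I(t)^k\mid t\in Z]=\frac{k!\,u^{*(k+1)}(t)}{u(t)}\longrightarrow(k+1)!\,v_\lambda^k .
$$
These moments determine the gamma law with shape $2$ and scale $v_\lambda$. As $\psi$ is bounded and monotone, (B6) converges to $\lambda f'(v_\lambda)=\kappa(\lambda)$. Hence $u$ is regularly varying with index $-\kappa(\lambda)$, and integrability forces $\kappa(\lambda)\ge1$. Since $v_\lambda$ is nonincreasing and $f'$ is positive and decreasing, $\kappa$ is strictly increasing.

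By Lemma 2, $R_c(\tau)=R_c(\infty)+O(e^{-\epsilon\tau})$. Define
$$
F(y)=y-\lambda_cf(y)+R_c(\infty).
$$
Then $V_c'\to F(v)$, so $F(v)=0$. If $\tau\ge\tau'$ and $V_\lambda(\tau)\le V_*$, Lemma 2 also gives
$$
|R_\lambda(\tau)-R_c(\infty)|\le|R_\lambda(\tau')-R_c(\tau')|+Ce^{-\epsilon\tau'}.
$$
Consequently, as long as $V_\lambda(\tau)\le V_*$,
$$
V_\lambda'(\tau)=F(V_\lambda(\tau))+o(1)\qquad\text{as }(\lambda,\tau)\to(\lambda_c,\infty). \tag{B7}
$$

For $\lambda<\lambda_c$, $V_\lambda$ passes through each $y\in(v,V_*)$. The time of passage tends to infinity as $\lambda\uparrow\lambda_c$, by continuity at fixed $\tau$. Since $V_\lambda'>0$, (B7) gives $F(y)\ge0$. Thus $F'(v)=1-\kappa(\lambda_c)\ge0$, and so $\kappa(\lambda_c)=1$. The strictly convex function $F$ therefore has a double zero at $v$:
$$
F(v+y)=by^2+O(|y|^3).
$$

*Step 3: the critical decay.* At $\lambda_c$, the function $tu(t)$ is slowly varying. Hence
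$$
x(\tau):=v-V_c(\tau)=\int_0^\infty(1-e^{-st})u(t)\,dt\ge c\,e^\tau u(2e^\tau)=e^{-o(\tau)}.
$$
Equation (B1) now gives $-x'=F(v-x)+O(e^{-\epsilon\tau})\sim bx^2$. Therefore
$$
v-V_c\sim\frac1{b\tau},\qquad V_c'\sim\frac1{b\tau^2},\qquad F'(V_c)\sim-\frac2\tau. \tag{B8}
$$
Karamata's Abelian theorem [19] states that $s\int_0^\infty e^{-st}\ell(t)\,dt\sim\ell(1/s)$ as $s\downarrow0$, for locally bounded slowly varying $\ell$. With $\ell(t)=tu(t)$, it gives $V_c'(\tau)\sim e^\tau u(e^\tau)$. This proves (7).

*Step 4: the response to a change of rate.* Let $\delta=\lambda_c-\lambda$ be small and of either sign. Put $D=V_\lambda-V_c$ and $Q=R_\lambda-R_c$. Then
$$
V_\lambda'=F(V_\lambda)+\delta f(V_\lambda)+Q+O(e^{-\epsilon\tau}), \tag{B9}
$$
$$
D'=F(V_\lambda)-F(V_c)+\delta f(V_\lambda)+Q. \tag{B10}
$$

Choose $0<\eta_0<\min(1,v)$ such that $|F'|\le\epsilon/2$ on $[v-\eta_0,v+\eta_0]$. Choose $\tau_0\ge0$ with $V_c(\tau_0)>v-\eta_0$. For $0<\eta\le\eta_0$, let $T_\eta\le\infty$ be the time at which $V_\lambda$ reaches $v+\eta$. Then $T_\eta\to\infty$ as $\delta\to0$.

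For small $|\delta|$, both $V_\lambda$ and $V_c$ lie in $[v-\eta_0,v+\eta_0]$ throughout $[\tau_0,T_{\eta_0})$. On this interval, (B10) and (B2) give
$$
|D'|\le\tfrac\epsilon2|D|+C|\delta|+|Q|,\qquad|Q'|\le Ce^{-\epsilon\tau}(|D|+|Q|+|\delta|).
$$
Thus $N=|\delta|+|Q|+e^{-\epsilon\tau/2}|D|$ satisfies $N'\le Ce^{-\epsilon\tau/2}N$ almost everywhere. Differentiability in $\lambda$ gives $N(\tau_0)\le C|\delta|$. By Gronwall's inequality,
$$
|D|\le C|\delta|e^{\epsilon\tau/2},\qquad|Q'|\le C|\delta|e^{-\epsilon\tau/2}\qquad\text{on }[\tau_0,T_{\eta_0}). \tag{B11}
$$

For fixed $\tau$, let $d(\tau)$ and $j(\tau)$ be the limits of $D/\delta$ and $Q/\delta$ as $\delta\to0$. By (B11), $j(\tau)=j(\infty)+O(e^{-\epsilon\tau/2})$. Put
$$
a=f(v)+j(\infty).
$$

We claim that $a>0$. By (A4), $d(\tau)=\int e^{-st}(-\partial_\lambda u)\,dt$ is positive and increasing in $\tau$. Monotonicity in $\lambda$ also gives $D'/\delta\ge0$. Divide (B10) by $\delta$ and let $\delta\to0$. Since $F'(V_c)<0$, we obtain, for $\tau\ge\tau_0$,
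$$
0\le F'(V_c)\,d(\tau)+f(V_c)+j(\tau)\le F'(V_c)\,d(\tau_0)+a+Ce^{-\epsilon\tau/2}.
$$
By (B8), $a\ge c/\tau-Ce^{-\epsilon\tau/2}$ for all large $\tau$. The right side is eventually positive, which proves the claim.

*Step 5: the passage through $v$.* Set $\tau_1=\frac3{2\epsilon}\log(1/|\delta|)$. By (B11), $|D|\le C|\delta|^{1/4}$ on $[\tau_0,\tau_1\wedge T_{\eta_0}]$. For fixed $\eta$ and small $|\delta|$, it follows that $\tau_1<T_\eta$. With (B8), it also follows that
$$
v-V_\lambda(\tau_1)\sim\frac1{b\tau_1}\gg\sqrt{|\delta|}. \tag{B12}
$$

On $[\tau_1,T_\eta)$ the error term in (B9) is $O(|\delta|^{3/2})$. Moreover, $Q/\delta\to j(\infty)$ uniformly there. To see this, compare $Q(\tau)$ with its value at a large fixed time, using (B11). Hence $y=V_\lambda-v$ satisfies
$$
y'=by^2\{1+O(|y|)\}+a\delta\{1+O(|y|)+o(1)\}, \tag{B13}
$$
uniformly on $[\tau_1,T_\eta)$ as $\delta\to0$.

Let $\delta>0$. By (B12) and (B13), for small fixed $\eta$,
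$$
T_\eta-\tau_1=\{1+O(\eta)+o(1)\}\int_{y(\tau_1)}^\eta\frac{dy}{by^2+a\delta}
=\{1+O(\eta)+o(1)\}\frac\pi{\sqrt{ab\delta}}.
$$
Between $T_\eta$ and $\tau_*$, (B7) gives $V_\lambda'\ge F(v+\eta)/2$ for small $\delta$. So $\tau_*-T_\eta$ stays bounded as $\delta\to0$. Also $\tau_1=o(\delta^{-1/2})$. Let $\delta\to0$ and then $\eta\to0$ in (B5). This proves the first part of (8), with
$$
A=\frac{\pi}{\sqrt{ab}}. \tag{B14}
$$

For the second part, (2) shows that $G(t,x)$ differs from $\psi(x)(1-e^{-t})/t$ by at most a fixed integrable function of $t$. Since $(1-e^{-t})/t=\int_0^\infty se^{-st}d\tau$, Lemma 1(a) and (b) give
$$
E[K]=\lambda\int_0^\infty\frac{f(V)}V\,d\tau+O(1).
$$
The integrand is bounded, and it equals $f(v)/v+O(\eta)$ on $[\tau_1,T_\eta)$. Its integral beyond $\tau_*$ is bounded by (B4). The estimates above therefore complete the proof of (8).

Finally, let $\delta<0$. Then $T_\eta=\infty$, and $|y|\le|y(\tau_1)|=o(1)$ after $\tau_1$. Since $u$ is integrable, $y'\to0$ as $\tau\to\infty$. Thus (B13) gives $b(v-v_\lambda)^2\sim a|\delta|$, and
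$$
\kappa(\lambda)-1=\lambda f'(v_\lambda)-\lambda_cf'(v)\sim2b(v-v_\lambda)\sim2\sqrt{ab|\delta|}.
$$
By (B14), this is (9). ∎

## Appendix C: The transition beyond the balance line

For heavier tails, the critical queue still empties infinitely often.

**Theorem 3.** *Assume (4) with $0<p<1$ and $1-p<\alpha<1$, and put $\gamma=(1-\alpha)/p$. Under LCFS, $0<\lambda_c<\infty$. The queue is stable if and only if $\lambda<\lambda_c$, and $\theta(\lambda)>0$ if and only if $\lambda>\lambda_c$. At $\lambda_c$,*
$$
P(L(t)=0)\asymp(1+t)^{\gamma-1}. \tag{C1}
$$

*Proof.* Theorem 1 gives $0<\lambda_c<\infty$. Let $\lambda\in[\lambda_c/2,2\lambda_c]$ and $\tau\ge0$, and put $z=s^\gamma V$. Note that $0<\gamma<1$, that $V\ge1/(1+\lambda)$, and that $V(\tau+\log2)\le2V(\tau)$.

We have $t(1+t)^{-\alpha}e^{-st}\le Cs^{\alpha-1}e^{-st/2}$. Hence (A2) and (A3) give $V-V'\le Cs^{\alpha-1}V^{1-p}$.

In the other direction, $(1+t)^{-\alpha}e^{-st/2}\ge cs^\alpha e^{-st}$. Apply (A3) at $\tau+\log2$, and then the $\tau$-derivative of (A2):
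$$
\begin{aligned}
2V&\ge cs^{\alpha-1}E\!\int_0^\infty st\,e^{-st}(1+I(t))^{-p}dI(t)\\
&=cs^{\alpha-1}V'\int_0^\infty(1+Vy)^{-p}ye^{-y}dy\ \ge\ cs^{\alpha-1}V'V^{-p}.
\end{aligned}
$$
Together these give
$$
1-Cz^{-p}\le V'/V\le Cz^p,\qquad(\log z)'=V'/V-\gamma .
$$

Consequently there are constants $0<z_-<z_+$ with the following properties.

- If $z$ ever exceeds $z_+$, it grows exponentially from then on. Then $\int z^{-p}d\tau<\infty$, so $P_0>0$.
- If $z$ ever falls below $z_-$, it decays exponentially from then on. Then $\int z^pd\tau<\infty$, so $V$ is bounded and $\theta>0$.

Conversely, $P_0>0$ implies $z\to\infty$, and $\theta>0$ implies $z\to0$. By continuity in $\lambda$, the disjoint sets $\{P_0>0\}$ and $\{\theta>0\}$ are both relatively open. Neither can contain $\lambda_c$.

Call a rate *null* if $P_0=\theta=0$. At a null rate, $z_-\le z\le z_+$. For $t\ge1$ and $M\ge1$, the monotonicity of $u$ gives
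$$
tu(t)\le\int_0^tu\le ez_+t^\gamma,\qquad z_-(Mt)^\gamma\le V(\log (Mt))\le ez_+t^\gamma+Mt\,u(t).
$$
Taking $M$ large proves (C1), uniformly over the null rates in $[\lambda_c,2\lambda_c]$.

It remains to exclude null rates above $\lambda_c$. If one exists, monotonicity makes a whole interval $[\lambda_c,\lambda_1]$ null, with $\lambda_c<\lambda_1\le2\lambda_c$. Fix a rate in this interval. For $1\le r\le t/4$, put $J=|Z\cap[t-2r,t-r]|$. Regeneration and (C1) give
$$
E[J\mid t\in Z]\ge cr^\gamma,\qquad E[J^2\mid t\in Z]\le Cr^{2\gamma}.
$$
The system fed by arrivals after $t-r$ is independent of $J$, and it is empty at $t$ whenever $t\in Z$. Therefore
$$
E[JI^*_{t,r}\mid t\in Z]\le\frac{E[J]\,u^{*2}(r)}{u(t)}\le Cr\cdot r^{2\gamma-1}=Cr^{2\gamma}.
$$
Apply the Paley–Zygmund inequality to $J$ and Markov's inequality to $JI^*_{t,r}$. They give $P(I^*_{t,r}\le Cr^\gamma\mid t\in Z)\ge c$. Since $\alpha+p\gamma=1$, (A4) and (4) now yield
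$$
-\partial_\lambda\log u(t)\ge c\int_1^{t/4}r^{-\alpha-p\gamma}dr=c\log(t/4).
$$
Integration over $[\lambda_c,\lambda_1]$ gives $u_{\lambda_1}(t)/u_{\lambda_c}(t)\to0$. This contradicts (C1) at the two rates. ∎

## Appendix D: Power law batches

Let $M(t)=\sum_{i=1}^X1_{\{S_i>t\}}$, and let $\mathrm B$ denote the beta function.

**Lemma 3.** *The heavy-tailed arrival $(p,q)$ satisfies (4) with $\alpha=pq$. In particular, $E[H]<\infty$ if and only if $p(q+1)>1$. If $pq=1$, the arrival is balanced.*

*Proof.* The law (3) is geometric on $\{1,2,\dots\}$ with a random success probability $y$ of density $py^{p-1}$ on $(0,1)$. Put $\beta=P(S>t)$ and $w=y/(\beta+(1-\beta)y)$. Composing generating functions shows that, given $y$, $M(t)$ is geometric with parameter $w$ with probability $1-w+\beta w$, and is zero otherwise. Substituting $y=\beta w/(1-w+\beta w)$ gives, for $k\ge1$,
$$
P(M(t)=k)=p\beta^p\int_0^1\frac{w^p(1-w)^{k-1}}{(1-w+\beta w)^p}\,dw. \tag{D1}
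$$
The integral lies between $\mathrm B(p+1,k)$ and $\mathrm B(p+1,k-p)$. Hence $P(M(t)=k)\asymp(1+t)^{-pq}k^{-1-p}$.

The variable $W(t)$ is a sum of $M(t)$ independent treatment times. Markov's inequality gives the upper bound in (4), and the law of large numbers gives the lower bound. The criterion for $E[H]$ follows from $E[H]=\int_0^\infty G(t,t)\,dt$.

Now let $pq=1$ and fix $\epsilon\in(0,1-p)$. We have $t\beta^p=\Gamma(q+1)^p+O(1/(1+t))$ and
$$
0\le(1-w)^{-p}-(1-w+\beta w)^{-p}\le\beta^\epsilon(1-w)^{-p-\epsilon}.
$$
Put $\nu_k=p\,\Gamma(q+1)^p\,\mathrm B(p+1,k-p)$. Since $q>1$, (D1) gives
$$
|tP(M(t)=k)-\nu_k|\le C(1+t)^{-\epsilon}k^{-1-p}.
$$
Define $\nu$ and $m$ by mixing the laws of $\sigma_1+\dots+\sigma_k$ with the weights $\nu_k$ and $Ck^{-1-p}$, respectively. Then (2) holds. By Jensen's inequality, the logarithmic moment of $\nu$ is at most $\sum_k\nu_k\log(1+kE[\sigma])<\infty$. ∎

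The binomial series gives
$$
\sum_{k\ge1}\nu_k(1-z^k)=\Gamma(q+1)^p\,\Gamma(1+p)\Gamma(1-p)\,(1-z)^p.
$$
For exponential treatment times of mean one, this sum equals $f(y)/y$ at $z=y/(1+y)$. Taking $(p,q)=(1/2,2)$ gives the formula in Battle 1.

In Battle 2, $1-E[z^{M(t)}]=(1-z)^p/(1+t)$. Thus $P(W(t)\in\mathcal A)=\nu(\mathcal A)/(1+t)$, where $\nu$ is the law of $W(0)$. The batch law is balanced, with $f(y)=y(1+y)^{-p}$ and $\rho=G$. By (A1), $R=1-sV$, so (B1) closes:
$$
V'=1+V-\frac{\lambda V}{(1+V)^p}-e^{-\tau}V .
$$
Hence $F(y)=1+y-\lambda_cy(1+y)^{-p}$. The conditions $F(v)=F'(v)=0$ give
$$
v=\frac1p,\qquad \lambda_c=\frac{(1+p)^{1+p}}{p^p},\qquad b=\frac{p^2}2.
$$
Since $Q=-sD$, (B11) gives $j(\infty)=0$. Therefore $a=f(v)=(1+p)/(p\lambda_c)$, and (10) follows from (6) and (B14).

## References

[1] H. Toyoizumi, *The Battle of Infinity: Explosive Demand Surge vs Gigantic Service Providers*, arXiv:2008.13360 (2020).

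[2] J. M. Kosterlitz and D. J. Thouless, J. Phys. C **6**, 1181 (1973); J. M. Kosterlitz, J. Phys. C **7**, 1046 (1974).

[3] J. E. Hirsch, Proc. Natl. Acad. Sci. USA **102**, 16569 (2005).

[4] T. D. Cong, J. Appl. Probab. **31**, 280 (1994).

[5] M. Yajima, T. Phung-Duc and H. Masuyama, *The stability condition of BMAP/M/∞ queues*, arXiv:1612.06545 (2016).

[6] S. Popov, *On transience of M/G/∞ queues*, arXiv:2406.03517 (2024).

[7] F. Baccelli, P. Boyer and G. Hébuterne, Adv. Appl. Probab. **16**, 887 (1984).

[8] P. Moyal, *Construction of a stationary FIFO queue with impatient customers*, arXiv:0802.2495 (2008).

[9] X. Jin, G. Pang, Q. Pei and L. Xu, *Many-server queues with heavy-tailed batch arrivals and reneging*, arXiv:2612.05182 (2026).

[10] B. T. Doshi and H. Heffes, IEEE Trans. Commun. **34**, 538 (1986).

[11] F. Wang and X.-Y. Wu, *On the waiting time for a M/M/1 queue with impatience*, arXiv:1704.01709 (2017).

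[12] S. Asmussen and P. W. Glynn, Queueing Syst. **87**, 1 (2017).

[13] G. Last and M. Penrose, *Lectures on the Poisson Process* (Cambridge University Press, 2017).

[14] D. J. Thouless, Phys. Rev. **187**, 732 (1969); P. W. Anderson and G. Yuval, J. Phys. C **4**, 607 (1971).

[15] M. Aizenman and C. M. Newman, Commun. Math. Phys. **107**, 611 (1986).

[16] Y. Hu, B. Mallein and M. Pain, Commun. Math. Phys. **375**, 605 (2020).

[17] D. Bhattacharya, *Universal Critical Jump for Inverse-Square Ising Ferromagnets*, arXiv:2610.36131 (2026).

[18] OpenAI, *Essential Singularity of the Correlation Length in the Planar XY Model*, preprint, github.com/openai/math (2026).

[19] N. H. Bingham, C. M. Goldie and J. L. Teugels, *Regular Variation* (Cambridge University Press, 1987), Section 1.7.
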